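# A randomized method of embedding the feasible set and the epigraph with complexity polynomial in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a finite convex function over a closed convex set with nonempty interior in $R_n$, given a compact convex set that contains a solution. For a cutting method that embeds the feasible set and the epigraph in polyhedra, Zabotin, Shulgina and Yarullin proved that all limit points are optimal. We show that a suitable random choice of the interior points makes such a method polynomial. Every cut is still a supporting plane, taken where a segment from an interior point to the solution of the current linear program meets the boundary, but an iteration now examines polynomially many such segments. Whichever solutions of the linear programs are used, a feasible point with certified error $\varepsilon$ is found with probability at least $1-\alpha$ after $\tilde O(n^3)\ln(c/\alpha\varepsilon)$ linear programs with one cut each, or $\tilde O(n^2)\ln(c/\alpha\varepsilon)$ with up to $n+2$ cuts each. Here $c$ is an explicit constant of the initial data, $\tilde O$ hides powers of $\ln n$, and arithmetic is exact. The cuts for both sets may be dropped periodically, so that only $\tilde O(n^2)$ of them are stored, whatever the accuracy.

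## 1. Introduction

Cutting methods of the Kelley–Veinott type (e.g. [1–5]) replace a convex program by a sequence of linear ones, each of which bounds the optimal value from below. They have two well-known weaknesses. The cuts accumulate, which has led to various rules for dropping them (e.g. [6–8]). Convergence can also be very slow: the standard bound for Kelley's method is of order $\varepsilon^{-n}$ [9, Proposition 1], and there are examples with exponentially many iterations [10, 11].

In the method of Zabotin, Shulgina and Yarullin [1], the feasible set and the epigraph are both approximated, and cuts are built on segments issuing from two fixed interior points. Their main result [1, Theorem 2] is that every limit point is optimal. It gives no rate and no bound on the number of stored cuts, and the cuts for the feasible set are never dropped.

We keep the assumptions, the auxiliary problem and the form of the cuts of [1], and we change the choice of the interior points. Our Theorem 2 gives the same conclusion with probability one. It also bounds the work by a polynomial in $n$ times $\ln(c/\alpha\varepsilon)$, and the number of stored cuts by a polynomial in $n$ alone. After initialization, the problem is examined only along segments that join known interior points to the current solution of the auxiliary problem. An example in Section 3 shows that no such bound holds for the method of [1] itself.

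Moving the interior point is an old idea [12, 13], also used in in-out separation [14]. We know of no earlier bound polynomial in the dimension for these schemes or for the supporting hyperplane method. Polynomial bounds are known for methods that choose their trial points by projections or centers [15–17], and for a method that minimizes linear functions of its own choice over the feasible set [18]. Vaidya's method [16] needs fewer oracle calls and fewer stored cuts than ours, and we do not improve on it. Our result concerns methods that search only toward the solution of the auxiliary problem. The numerical constants are large, and no claim of practical efficiency is made.

The method stretches a Gaussian cloud of interior points toward these solutions. Rank-one rescaling and the determinant of an inscribed simplex are familiar tools [19, 20], and adding randomly chosen violated constraints goes back to Clarkson [21]. The counting in Lemma 2 follows an idea from smoothed online learning [22]: samples of bounded density cannot keep falling into sets that earlier samples have missed. We prove the version that we need.

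## 2. Problem Settings

Consider the problem

$$\min\{f(x):x\in D\},\tag{1}$$

where $f$ is convex and finite on $R_n$, and $D\subset R_n$ is closed and convex with $\operatorname{int}D\ne\emptyset$. Let $f^*$ be the optimal value and $X^*\neq\emptyset$ the solution set. As in [1], we are given a compact convex set $M_0$ containing some $x^*\in X^*$, and a number $\bar\gamma\le f^*$. Denote by $W(\bar u,Q)$ the set of unit outer normals to a convex set $Q$ at a boundary point $\bar u$. Put

$$C=\operatorname{epi}f\cap(D\times R_1),\qquad d=n+2 .$$

For $u\in R_{n+1}$ write $\hat u=(u,1)\in R_d$. The set

$$\Gamma=\{\tau\hat v:\ \tau>0,\ v\in\operatorname{int}C\}$$

is an open convex cone. We say that $\tau\hat v$ *represents* the point $v$ with *weight* $\tau$.

Fix affinely independent points $v_1,\dots,v_d\in\operatorname{int}C$. They can be obtained from any $v'\in\operatorname{int}D$ by small shifts along the coordinate axes and a sufficiently large last coordinate. Let $\Delta$ be their convex hull, and let $h>0$ be the largest of their last coordinates minus $\bar\gamma$. Put

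$$Z=\operatorname{conv}\bigl(\Delta\cup(M_0\times[\bar\gamma,f^*])\bigr),\qquad c=h\left(\frac{\operatorname{vol}Z}{\operatorname{vol}\Delta}\right)^{1/d}.$$

If $\Delta$ contains a ball of radius $r$ and $Z$ lies in a ball of radius $R$, then $c\le hR/r$. The method does not use $c$.

The standard Gaussian measure on $R_d$ is denoted by $\nu$, and $\mathbf 1=(1,\dots,1)$.

## 3. Minimization Method

The auxiliary problem is that of [1]:

$$\min\{\gamma:\ (x,\gamma)\in G,\ x\in M,\ \gamma\ge\bar\gamma\},\tag{2}$$

where $G\supset\operatorname{epi}f$ and $M$ are closed convex sets with $x^*\in M\subset M_0$. It is a linear program when $G$ and $M$ are polyhedral. Since $(x^*,f^*)$ is feasible and $M$ is compact, (2) is solvable, and all its solutions lie in $M_0\times[\bar\gamma,f^*]$.

Cuts come from the following *test*. Let $u$ solve (2), and let $p=\tau\hat v\in\Gamma$ and $t\ge0$. The vector $p+t\hat u$ represents a point $w$ of the segment $[v,u]$. The pair $(p,t)$ *passes* if $w\in\operatorname{int}C$, that is, if $p+t\hat u\in\Gamma$.

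Otherwise $[v,w]$ meets the boundary of $C$ at a point $\bar u$. If $\bar u$ is on the boundary of $\operatorname{epi}f$, the cut is $\langle b,\cdot-\bar u\rangle\le0$ with $b\in W(\bar u,\operatorname{epi}f)$, and it is added to $G$. If not, the $x$-component $\bar x$ of $\bar u$ is on the boundary of $D$. The cut is then $\langle a,\cdot-\bar x\rangle\le0$ with $a\in W(\bar x,D)$, and it is added to $M$. In both cases a point $u'$ satisfies the cut exactly when $\ell(\hat u')\le0$, where $\ell$ is a linear form on $R_d$ with

$$\ell<0\ \text{ on }\Gamma,\qquad \ell(p+t\hat u)\ge0.\tag{3}$$

In particular, the cut removes $u$.

Choose $q\in\{1,\dots,d\}$, the largest number of cuts per auxiliary problem, and put

$$\beta=\sqrt{24\ln d},\qquad \delta=\frac1{4\beta^2},\qquad T=\left\lceil\frac{d\ln(16\beta d)}{\ln(1+\delta)}\right\rceil,$$

$$m=\lceil200\,T\ln d\rceil,\qquad N=d\,\lceil1300\,m\ln d\rceil,\qquad J=16TNm+16d .$$

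We have $d\ge3$, $\ln d\le0.37d$, $16\beta d\le d^6$ and $\ln(1+\delta)\ge\delta/2$. Hence $T\le1152\,d\ln^2d+1$, and

$$T+d\le160d^3\le d^8,\qquad m\le75d^9\le d^{13},\qquad N\le482d^{15}\le d^{21}.\tag{4}$$

The method works in *stages*, numbered by $k$, and each stage consists of *series* of iterations. Let $V_0$ be the matrix with columns $\hat v_1,\dots,\hat v_d$, and set $i=k=0$.

1. Put
$$A=\frac{V_k}{2\beta d},\qquad z=\beta A\mathbf 1,\qquad \Omega=\{\xi\in R_d:\|\xi\|_\infty<\beta\}.$$
Form a queue of $J$ new independent vectors with law $\nu$. The *position* of a vector $\xi$ is $z+A\xi$.

2. Start a series. Choose any closed convex sets $G\supset\operatorname{epi}f$ and $M$ with $x^*\in M\subset M_0$.

3. Increase $i$ by one and find a solution $u_i=(y_i,\gamma_i)$ of (2). Put
$$g=\frac{A^{-1}\hat u_i}{\|A^{-1}\hat u_i\|},\qquad t(\xi)=\frac{\delta\,(\beta+\langle g,\xi\rangle)}{\|A^{-1}\hat u_i\|}.$$
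Call $\xi$ *blocked* if $\xi\in\Omega$, $|\langle g,\xi\rangle|\le\beta$, and the pair $(z+A\xi,\,t(\xi))$ fails the test for $u_i$.

4. Take the next $m$ vectors, a *group*, off the queue. If none of them is blocked, go to Step 5. Otherwise add the cut given by the first blocked vector. If this is the $N$-th cut of the series, go to Step 6. If not, go to Step 3 when $q$ cuts have been added since $u_i$ was found, and repeat Step 4 when fewer have.

5. Make a *move*. Remove from $\Omega$ all blocked vectors and all $\xi$ with $|\langle g,\xi\rangle|>\beta$. Replace the pair $(z,A)$ by
$$\bigl(z+\delta\beta Ag,\ \ A(I+\delta gg^{\mathsf T})\bigr).$$

6. If this stage has had fewer than $T$ moves and fewer than $16T$ series, go to Step 2.

7. Take $16d$ vectors off the queue one at a time. Until $d$ vectors have been selected, select $\xi$ whenever $\xi\in\Omega$ and $A^{-1}z+\xi$ is at distance at least $1/4$ from the linear span of the vectors $A^{-1}z+\xi'$ with $\xi'$ already selected. The stage is *successful* if it had $T$ moves and $d$ vectors were selected. In that case let the positions of the selected vectors be the columns of $V_{k+1}$. Otherwise put $V_{k+1}=V_k$.

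8. Increase $k$ by one. Take a column of $V_k$ with the largest weight $\tau_k$, and let $x_k$ be the $x$-component of the point it represents. Let $\sigma_k$ be the largest of the values $\gamma_i$ found so far. Go to Step 1.

The set $\Omega$ is never constructed. It suffices to record which vectors of the queue belong to it, at the cost of at most one test per vector at each move.

By the *history* we mean the vectors already taken off the queues and the choices already made. The solution of (2), the normals, and the sets at Step 2 may be chosen by any measurable rule that depends on the problem and the history. The rule must not look at the vectors still in the queue. Thus $z$, $A$, $\Omega$ and $g$ are determined by the history, and given the history the vectors in the queue are independent with law $\nu$.

We first give an error estimate that holds for every outcome of the random draws. It justifies stopping as soon as $f(x_k)-\sigma_k\le\varepsilon$. Let $s_k$ be the number of successful stages among the first $k$.

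**Theorem 1.** *The method is well defined. For every $k\ge1$, the point $x_k$ lies in $D$ and in the projection of $Z$ onto $R_n$, and*

$$\sigma_k\le f^*\le f(x_k),\qquad f(x_k)-\sigma_k\le h/\tau_k\le c\,2^{-s_k}.$$

**Proof.** A series uses at most $N$ groups, so the queue is never exhausted. We show by induction that every column of $V_k$, and the position of every $\xi\in\Omega$, belongs to $\Gamma$ and has the form

$$\sum_{l=1}^d\lambda_l\hat v_l+\sum_it_i\hat u_i,\qquad \lambda_l\ge0,\quad t_i\ge0,\quad \sum_l\lambda_l\le1,\tag{5}$$

where only solutions $u_i$ already found occur.

This is clear for $V_0$. At Step 1 the position of $\xi\in\Omega$ is $V_k(\beta\mathbf 1+\xi)/(2\beta d)$. This is a combination of the columns of $V_k$ with positive coefficients whose sum is less than one. A move adds the vector

$$\delta(\beta+\langle g,\xi\rangle)Ag=t(\xi)\hat u_i$$

to the position of $\xi$. If $\xi$ stays in $\Omega$, then $t(\xi)\ge0$ and the test is passed, so the new position is in $\Gamma$ and has the form (5). Finally, new columns are positions of vectors from $\Omega$. This completes the induction.

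Each move multiplies $\det A$ by $1+\delta$. In a successful stage the selection rule gives $|\det(A^{-1}V_{k+1})|\ge4^{-d}$. By the choice of $T$,

$$|\det V_{k+1}|\ge4^{-d}(1+\delta)^T(2\beta d)^{-d}|\det V_k|\ge2^d|\det V_k|.$$

So all the matrices $V_k$ and $A$ are invertible, and $|\det V_k|\ge2^{ds_k}(n+1)!\operatorname{vol}\Delta$.

By (5), the points represented by the columns of $V_k$ lie in $Z$. The number $|\det V_k|$ equals the product of the weights times $(n+1)!$ times the volume of the simplex with these vertices. Hence $|\det V_k|\le\tau_k^d\,(n+1)!\operatorname{vol}Z$, which gives $h/\tau_k\le c\,2^{-s_k}$.

We have $\bar\gamma\le\sigma_k\le f^*$. Consider the linear form $\chi(p)=p_{n+1}-\sigma_kp_{n+2}$. It satisfies $\chi(\hat v_l)\le h$ for all $l$, and $\chi(\hat u_i)\le0$ for all $u_i$ found in the first $k$ stages. Thus $\chi\le h$ on the columns of $V_k$. The column chosen at Step 8 is $\tau_k(x_k,\gamma,1)$ with $x_k\in D$ and $\gamma>f(x_k)$. Therefore $f(x_k)-\sigma_k\le\gamma-\sigma_k\le h/\tau_k$. The theorem is proved.

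We add some remarks on realizations of the method.

Step 2 allows both approximating sets to be updated. One may keep all cuts, keep the active ones, or drop them all by taking $G=R_{n+1}$ and $M=M_0$. With the last choice, (2) never contains more than $N$ cuts.

The queue need not be stored. A vector can be drawn when it is needed, and its membership in $\Omega$ can be decided by replaying the at most $T$ earlier moves. This gives the same random process.

Apart from their validity, the proofs use only property (3) of the cuts. One may therefore skip the search for $\bar u$ and cut at $w=(x,\gamma)$ itself. Use a subgradient of $f$ at $x$ if $\gamma\le f(x)$, and a hyperplane separating $x$ from $\operatorname{int}D$ otherwise.

The fixed interior points of [1] do not allow a polynomial bound. Here is a variant of the classical examples [10, 11]. Let $n\ge2$ and $0<\varepsilon\le1/6$, and take

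$$f(x)=\max\{0,\|x\|-1\},\qquad D=R_n,\qquad M_0=[-2,2]^n,\qquad \bar\gamma=-\varepsilon .$$

Run the method of [1] from $G_0=R_{n+1}$, with the interior point $v''=(0,1)$ of the epigraph, keeping all cuts. Choose unit vectors $a_i$ at mutual distances at least $\sqrt{6\varepsilon}$. The usual estimate for spherical caps provides at least $(6\varepsilon)^{-(n-1)/2}$ of them. Put $u_i=((1+2\varepsilon)a_i,-\varepsilon)$.

The segment $[v'',u_i]$ leaves the epigraph at a point with $\|x\|>1$, so its cut is $\gamma\ge\langle a_i,x\rangle-1$. Every other $u_j$ satisfies this cut, because $(1+2\varepsilon)(1-3\varepsilon)\le1-\varepsilon$. The $u_i$ are therefore successive solutions of (2), and each has $f(y_i)-f^*=2\varepsilon$ and $f^*-\gamma_i=\varepsilon$. For the same problem, the simplex with vertices $(0,1)$, $(0,2)$ and $(e_l,1)$, where $e_l$ are the coordinate vectors, gives $c\le12(n+1)$ for our method.

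It remains to show that stages succeed often. For an open convex set $U\subset R_d$, let $U_\rho$ be the set of centers of the closed balls of radius $\rho$ contained in $U$.

**Lemma 1.** *For every open convex $U\subset R_d$ and every $\rho>0$, we have $\nu(U\setminus U_\rho)\le\rho d^2$.*

**Proof.** If the $2d$ points $\xi\pm\rho\sqrt d\,e_l$ lie in $U$, then $\xi\in U_\rho$, since their convex hull contains the ball of radius $\rho$ about $\xi$. Fix $l$ and a sign. On each line parallel to $e_l$, the points of $U$ that leave $U$ under the corresponding shift form an interval of length at most $\rho\sqrt d$. The one-dimensional Gaussian density is below $1/2$, so all such points together have measure at most $\rho\sqrt d/2$. Summing over the $2d$ shifts proves the lemma.

The next lemma is the main step. It says that, with probability at least $1/2$, fewer than $N$ random cuts force the auxiliary problem to return a direction in which a whole group can advance.

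**Lemma 2.** *Given the history at its start, a series ends with a move with probability at least $1/2$.*

**Proof.** We condition on this history throughout. The objects $z$, $A$ and $\Omega$ do not change until the series ends. The set $U=\{\xi:z+A\xi\in\Gamma\}$ is open and convex.

Put $\kappa=1/(8md^2)$. Fix a $\kappa$-net $\mathcal N$ in the unit sphere of $R_d$ with $|\mathcal N|\le(3/\kappa)^d$. By (4), $\ln|\mathcal N|\le18d\ln d$. For $\omega\in\mathcal N$ define the open set

$$S_\omega=\{\zeta+\theta\omega:\ \zeta\in U_\kappa,\ 0\le\theta\le1\}.$$

Number the groups of the series by $j\le N$. Let $g_j$ be the vector $g$ used for group $j$, and let $\omega_j\in\mathcal N$ satisfy $\|g_j-\omega_j\|\le\kappa$. Both are determined before the group is taken. Put

$$\theta_j(\xi)=\delta(\beta+\langle g_j,\xi\rangle),\qquad F_j(\xi)=\xi+\theta_j(\xi)g_j .$$

On the slab $|\langle g_j,\xi\rangle|\le\beta$ we have $0\le\theta_j(\xi)\le1/(2\beta)\le1$. The vector tested for $\xi$ is $z+A\xi+t(\xi)\hat u_i=z+AF_j(\xi)$.

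Call group $j$ *regular* if it is taken, contains a blocked vector, and its first blocked vector $\xi$ lies in $U_{2\kappa}$. In that case put $\eta_j=F_j(\xi)$. Otherwise $\eta_j$ is undefined and is regarded as belonging to no set. Let $\mu_j(B)$ be the probability that $\eta_j\in B$, given the history just before group $j$. If the series ends before group $j$, then $\mu_j=0$. We establish three facts.

(a) *The measure $\mu_j$ has a density $\psi_j\le2m$ with respect to $\nu$.* The affine map $F_j$ has Jacobian $1+\delta\ge1$. On the slab, the ratio of the Gaussian densities at $\xi$ and at $F_j(\xi)$ is

$$\exp\bigl(\theta_j(\xi)\langle g_j,\xi\rangle+\theta_j(\xi)^2/2\bigr)\le\exp(5/8)<2 .$$

So a Gaussian vector lies in the slab and is mapped into $B$ with probability at most $2\nu(B)$. Now sum over the $m$ vectors of the group.

(b) *The measure $\mu_j$ is concentrated on $S_{\omega_j}$.* Indeed, with $\theta=\theta_j(\xi)$,

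$$\eta_j=\bigl(\xi+\theta(g_j-\omega_j)\bigr)+\theta\omega_j,$$

and the first term lies in $U_\kappa$ because $\xi\in U_{2\kappa}$.

(c) *Write $r\prec j$ if groups $r$ and $j$ are both taken and (2) is solved again between them, with $r<j$. Then $r\prec j$ implies $\eta_r\notin S_{\omega_j}$.* Suppose that $\eta_r=\zeta+\theta\omega_j$ with $\zeta\in U_\kappa$ and $0\le\theta\le1$. Then $\eta_r=\zeta'+\theta g_j$, where $\zeta'=\zeta+\theta(\omega_j-g_j)\in U$. Hence

$$z+A\eta_r=p'+t'\hat u,\qquad p'\in\Gamma,\quad t'\ge0,$$

where $u$ is the solution of (2) used for group $j$. Let $\ell$ be the form of the cut added by group $r$. This cut is present when $u$ is found, so $\ell(\hat u)\le0$. By (3), $\ell(p')<0$ and $\ell(z+A\eta_r)\ge0$. This is a contradiction.

For $\omega\in\mathcal N$ put

$$Y_\omega=\sum_{r=1}^N\mu_r(S_\omega)\,1\{\eta_1,\dots,\eta_r\notin S_\omega\},$$

$$X_r=1\{\eta_1,\dots,\eta_r\notin S_\omega\}\exp\sum_{l\le r}\mu_l(S_\omega).$$

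Since $(1-x)\exp x\le1$, the sequence $X_r$ is a nonnegative supermartingale with $X_0=1$. Its maximum is $\exp Y_\omega$. The maximal inequality gives $\mathsf P(Y_\omega\ge y)\le\exp(-y)$, and therefore

$$\mathsf E\max_{\omega\in\mathcal N}Y_\omega\le\int_0^\infty\min\{1,|\mathcal N|\exp(-y)\}\,dy=1+\ln|\mathcal N|.\tag{6}$$

Now put $\Psi=\sum_j\psi_j$. By (a) and (b),

$$\int\psi_r\psi_j\,d\nu\le2m\,\mu_r(S_{\omega_j})\le2m$$

for any two groups that are taken. At most $q$ groups use the same solution $u_i$, so the ordered pairs sharing a solution contribute at most $2mNq$ to $\int\Psi^2d\nu$. For fixed $j$, the indices $r\prec j$ form an initial segment, and (c) gives

$$\sum_{r\prec j}\mu_r(S_{\omega_j})\le Y_{\omega_j}.$$

Consequently,

$$\int\Psi^2d\nu\le2mN\Bigl(q+2\max_{\omega\in\mathcal N}Y_\omega\Bigr).$$

The expected number of regular groups equals $\mathsf E\int\Psi\,d\nu$. By the Cauchy–Schwarz inequality, (6) and the choice of $N$, it is at most

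$$\sqrt{2mN(q+2+36d\ln d)}\le\sqrt{76\,mNd\ln d}\le N/4 .$$

A group that gives a cut but is not regular contains a vector of $U\setminus U_{2\kappa}$, because $\Omega\subset U$. By Lemma 1, this has probability at most $m\cdot2\kappa d^2=1/4$ for each group. The expected number of cuts in the series is thus at most $N/2$. A series that ends without a move has $N$ cuts, so Markov's inequality completes the proof.

**Lemma 3.** *Given the history at its start, a stage is successful with probability at least $1/2$.*

**Proof.** We bound the probabilities of three events.

Let $E_1$ be the event that the stage has fewer than $T$ moves, and let $Q$ be the number of its series. The number of moves is at most $T$, and by Lemma 2 its expectation is at least $\mathsf EQ/2$. Hence $\mathsf EQ\le2T$. On $E_1$ we have $Q=16T$, so $\mathsf P(E_1)\le1/8$.

Let $E_2$ be the event that some group contains no blocked vector although, when it is taken, the set of all blocked vectors of $R_d$ has measure greater than $1/(5T)$. That set is determined before the group is taken, and there are at most $16TN$ groups. By (4),

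$$\mathsf P(E_2)\le16TN\exp\bigl(-m/(5T)\bigr)\le16\,d^{29}d^{-40}\le1/4 .$$

A standard normal variable is at least $\beta$ in absolute value with probability at most $\exp(-\beta^2/2)=d^{-12}$. So $\nu(\Omega)\ge1-d\cdot d^{-12}$ at Step 1. Outside $E_2$, each move removes from $\Omega$ a set of measure at most $d^{-12}+1/(5T)$. At Step 7 we then have

$$\nu(\Omega)\ge1-(d+T)d^{-12}-1/5>3/4 .$$

Let $E_3$ be the event that $E_2$ does not occur and fewer than $d$ vectors are selected. Condition on a history up to Step 7 in which $E_2$ does not occur. While fewer than $d$ vectors have been selected, the span at Step 7 is orthogonal to some unit vector $a$. For the next vector $\xi$, the variable $\langle a,A^{-1}z+\xi\rangle$ is normal with variance one. Its absolute value is below $1/4$ with probability at most $1/(2\sqrt{2\pi})<1/5$.

Thus $\xi$ is selected with conditional probability greater than $3/4-1/5>1/2$. The argument used for $E_1$, with $d$ in place of $T$, gives $\mathsf P(E_3)\le1/8$.

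Outside $E_1\cup E_2\cup E_3$ the stage is successful. The lemma is proved.

We can now state the convergence theorem.

**Theorem 2.** *Let the assumptions of Section 2 hold, and let $q\in\{1,\dots,d\}$, where $d=n+2$. Let the solutions of (2), the normals and the sets at Step 2 be chosen by any measurable rule that does not look at the queue.*

*(i) For all $k\ge1$,*

$$\mathsf E\bigl(f(x_k)-\sigma_k\bigr)\le c\,(3/4)^k .$$

*With probability one, $f(x_k)-\sigma_k=O((4/5)^k)$, and every limit point $(\bar x,\bar\sigma)$ of the bounded sequence $\{(x_k,\sigma_k)\}$ satisfies $\bar x\in X^*$ and $\bar\sigma=f^*$.*

*(ii) Let $0<\varepsilon\le c$, $0<\alpha\le1/2$ and $L=\ln(c/(\alpha\varepsilon))$. With probability at least $1-\alpha$,*

$$0\le f(x_k)-f^*\le f(x_k)-\sigma_k\le\varepsilon\qquad\text{for all }k\ge4L .$$

*For every outcome, the first $\lceil4L\rceil$ stages solve $O(q^{-1}Ld^3\ln^6d)$ auxiliary problems and perform $O(Ld^5\ln^{11}d)$ tests.*

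*(iii) If all cuts are dropped at each execution of Step 2, then no auxiliary problem contains more than $N=O(d^2\ln^4d)$ cuts.*

*The constants implied in (ii) and (iii) are absolute.*

**Proof.** By Lemma 3, the conditional expectation of $2^{-s_{k+1}}$ given the first $k$ stages is at most $\frac34\,2^{-s_k}$. Hence $\mathsf E\,2^{-s_k}\le(3/4)^k$, and Theorem 1 gives the first inequality in (i).

The series $\sum_k(5/4)^k2^{-s_k}$ has finite expectation, so it converges with probability one. This gives the rate $O((4/5)^k)$. By Theorem 1, the sequence $\{(x_k,\sigma_k)\}$ is bounded, $x_k\in D$, and $\sigma_k\le f^*\le f(x_k)$. Since $D$ is closed and $f$ is continuous, the statement on limit points follows.

For (ii), put $k_0=\lceil4L\rceil$. Since $\ln(4/3)>1/4$, Markov's inequality gives

$$\mathsf P\bigl(c\,2^{-s_{k_0}}>\varepsilon\bigr)\le\frac c\varepsilon\Bigl(\frac34\Bigr)^{k_0}\le\alpha .$$

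The sequence $s_k$ is nondecreasing, so Theorem 1 yields the error bound for all $k\ge k_0$.

A stage solves at most $16T\lceil N/q\rceil$ auxiliary problems. Each vector of the queue is tested at most once per move and once in its group, so a stage performs at most $(T+1)J$ tests. It remains to substitute

$$T=O(d\ln^2d),\qquad m=O(d\ln^3d),\qquad N=O(d^2\ln^4d),\qquad J=O(d^4\ln^9d).$$

Statement (iii) holds because a series adds at most $N$ cuts. The theorem is proved.
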